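# Exact Rates for Two-Stage Inference on Large Volatility Matrices With Sparse Loadings

Claude

*Autonomous unpublished manuscript*

Tao, Wang, Yao, and Zou (2011) estimate a large volatility matrix separately on each day and recover factor loadings from the sample variance of these estimates across days. They ask what happens when the first-stage estimator is changed. We find the best spectral-norm convergence rate of this sample variance over *all* first-stage estimators that apply a common rule to one day's returns at a time. We assume loadings of bounded sparsity, drift and spot volatility bounded in norm, and sub-Gaussian noise. With $n$ observations per day, the bounds match when there are $p\ge\sqrt n$ assets, the number of days exceeds a constant, and both numbers are at most polynomial in $n$. Two consequences stand out for exactly sparse loadings. First, no such estimator brings the error below order $n^{-1/4}\sqrt{\log p}$, however many days are available. Second, the static part of the volatility matrix need not be sparse. If only its spectral norm is bounded and there are at least $\sqrt n$ days, the best rate is exactly $n^{-1/6}$. The rates are attained, with leverage and nonsynchronized trading, by a threshold rule smoothed through the heat equation.

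KEY WORDS: Bias–variance trade-off; Eigenanalysis; Factor model; High-frequency data; Minimax lower bound; Thresholding.

## 1. INTRODUCTION

Dynamic models for large volatility matrices are commonly fitted in two stages. Intraday prices are reduced to one matrix per day, and the resulting sequence is then treated as data. Tao, Wang, Yao, and Zou (2011), hereafter TWYZ, developed this approach for a matrix factor model, in which each daily matrix is a static matrix plus a changing matrix of low rank. Their second stage is an eigenanalysis of the sample variance of the daily matrices. For $p$ assets, $L$ days, and $n$ noisy prices per day, they bound its spectral-norm error by
$$\pi(p)\{n^{-1/6}(p^2L)^{1/\beta}\}^{1-\delta}\log^2L,$$
where $\pi(p)$ and $\delta$ describe sparsity and $\beta$ counts moments. Their Remark 4 and Section 5 ask what other first-stage estimators would achieve.

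Later work improved the first stage. Tao, Wang, and Zhou (2013) showed that, under sub-Gaussian conditions, the minimax rate for one sparse daily matrix is $\pi(p)(n^{-1/4}\sqrt{\log p})^{1-\delta}$. Kim and Wang (2016) studied sparse eigenspaces of a single volatility matrix. The eigenanalysis of TWYZ was taken up by Shen, Yao, and Li (2020) and, for pervasive factors, by Kim, Song, and Wang (2022). Day-by-day regularization also underlies the recent work of Yuan et al. (2026).

One-day optimality does not settle the question. The second stage averages over days, so variance might be traded for bias. It also subtracts the mean across days, so even a large bias is harmless if it stays constant. The best input for the second stage may therefore be a poor estimator of the daily matrix.

This article optimizes over every rule that maps one day's returns to a symmetric matrix. To illustrate, suppose that the loadings have a bounded number of nonzero entries, each row of the static matrix has at most $k$ nonzero entries, and $p$ and $L$ lie between $\sqrt n$ and a power of $n$. Under the boundedness and noise conditions of Section 3, the best rate is
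$$n^{-1/4}\sqrt{\log p}+\min\{kn^{-1/2},\,n^{-1/6}\}.\tag{1}$$
Inserting a one-day optimal estimator into the argument of TWYZ gives $kn^{-1/4}\sqrt{\log p}$, which is uninformative once $k\ge n^{1/4}$. In contrast, (1) tends to zero for every $k$. We also treat weak sparsity, short samples, and noiseless prices. For bounded rules and long samples, we give a separate lower bound for the estimated loading.

The closest antecedents of our lower bounds are the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). Lemma A.2 is a variant of the latter authors' inequality for sparse means. Here no bias bound or moment of the daily estimator is assumed, and both must be extracted from the accuracy in probability of the second stage. A further argument, around a dense static matrix, produces the second term of (1). Fan et al. (2019) give a related negative result for one particular aggregation method in distributed principal component analysis.

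Section 2 defines the class of procedures and a new daily estimator. Section 3 states the theory, Section 4 gives examples, and Section 5 concludes. The Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Price Model and Observed Data

The $p$ log prices satisfy
$$dX(t)=\mu_t\,dt+\sigma_t\,dW_t,\qquad 0\le t\le L,$$
with continuous adapted coefficients. Asset $i$ is observed at its own times $t_{ij}$ as $Y_i(t_{ij})=X_i(t_{ij})+\varepsilon_i(t_{ij})$. The daily integrated volatility matrices follow the model of TWYZ,
$$\Sigma_x(\ell)=\int_{\ell-1}^{\ell}\sigma_t\sigma_t^T\,dt=A\Sigma_f(\ell)A^T+\Sigma_0.\tag{2}$$
Here $A$ and $\Sigma_0$ are nonrandom, $A^TA=I_r$, and $\Sigma_0$ and $\Sigma_f(\ell)$ are positive definite. The target of the eigenanalysis is
$$\bar S_x=\frac1L\sum_{\ell=1}^L\{\Sigma_x(\ell)-\bar\Sigma_x\}^2,$$
where $\bar\Sigma_x$ is the average over days. The range of $\bar S_x$ lies in the column space of $A$.

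### 2.2 Daily Rules

A *daily rule* $T$ is a measurable map from one day's intraday observation times and within-day returns to symmetric $p\times p$ matrices. The same map is used on every day. It may use independent randomization, and it may depend on $n,p,L$ and on the constants defining the model class. If $T_\ell$ is its output on day $\ell$, the two-stage estimator is
$$\bar S_T=\frac1L\sum_{\ell=1}^L(T_\ell-\bar T)^2.$$
The definition covers realized, multiscale, kernel, and pre-averaging estimators followed by any regularization, provided that tuning is fixed in advance or based on the same day's data.

### 2.3 A Variance-Equalized Threshold Estimator

Put $N=\lfloor\sqrt n\rfloor$ in the noise case and $N=\lfloor n/K\rfloor$ in the noiseless case, where $K$ is the constant in Section 3. Divide a day into $N$ equal cells. Let $\bar Y_b$ be the vector whose $i$th entry averages the observations of asset $i$ in cell $b$. With $\operatorname{sym}(U)=(U+U^T)/2$, define
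$$\xi_b=\operatorname{sym}\{(\bar Y_b-\bar Y_{b-1})(\bar Y_{b+1}-\bar Y_{b-2})^T\},\qquad 3\le b\le N-1,$$
and set $\xi_b=0$ otherwise. Writing $\circ$ for the entrywise product, let
$$\tilde\Sigma=\sum_b\xi_b,\qquad \tilde V=\sum_{|b-b'|\le3}\xi_b\circ\xi_{b'}.$$
Thus $\tilde\Sigma$ applies the correction of Zhou (1996) to pre-averaged prices (Jacod et al. 2009), and $\tilde V$ is a proxy for its entrywise variances.

Let $\psi_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$, let $Z$ be standard normal, and put $\tau=C_0/N$ for a large constant $C_0$. Define
$$\Psi(y,v)=E\,\psi_\lambda\big(y+\sqrt{2\tau-v}\,Z\big),\qquad |v|\le\tau,$$
and extend $\Psi$ by clipping $v$ to $[-\tau,\tau]$. Our daily rule is
$$T[i,j]=\Psi(\tilde\Sigma[i,j],\tilde V[i,j]).\tag{3}$$

The reason for smoothing is that the bias of a thresholded entry depends on its sampling variance. That variance changes with each day's trading times and intraday volatility, so the bias need not cancel on centering. Rule (3) tops up each variance to the common level $2\tau$. Completing a variance in this way is a familiar device in proofs of martingale central limit theorems (Bolthausen 1982). Cai and Liu (2011) also use entrywise variance estimates, but to set threshold levels.

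## 3. ASYMPTOTIC THEORY

Write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and set $0^0=0$. Fix $\delta\in[0,1)$ and $K\ge8$. For $k\in[6,\infty]$, possibly depending on $n$, let $\mathcal P(k)$ consist of the models of Section 2.1 that satisfy the following conditions.

(B1) $r\le K$, $\|\Sigma_0\|\le K$, $\|\Sigma_f(\ell)\|\le K$, and $\sum_i|A[i,j]|^\delta\le K$ for each $j$.

(B2) $\sum_j|\Sigma_0[i,j]|^\delta\le k$ for each $i$.

(B3) $|\mu_t|\le K$ and $\|\sigma_t\sigma_t^T\|\le K$. The noise variables are centered, mutually independent, independent of the price filtration, and satisfy $E\exp(\varepsilon^2/K)\le2$. They vanish in the noiseless case.

(B4) The observation times are nonrandom, and every asset is observed in every interval $(t,t+K/n]\subset[0,L]$.

*Remark 1.* Taking $k=\infty$ removes sparsity of $\Sigma_0$. Volatility may depend on past prices and need have no smoothness beyond continuity. Condition (B3) is stronger than the moment condition of TWYZ. The models in our lower bounds have one factor, zero drift, deterministic volatility, synchronized times, and standard normal or zero noise. For $k=6$ they satisfy Conditions (A1)–(A4) of TWYZ with $\pi(p)=1$.

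Define
$$V_\lambda=\frac{\min(k\lambda^{-\delta},\lambda^{-2})}{N},\qquad R(\lambda)=\lambda^{1-\delta/2}+V_\lambda+\sqrt{V_\lambda/L},$$
and let $R^*$ be the minimum of $R(\lambda)$ over $\sqrt{\log p/N}\le\lambda\le1$. For $N\le p\le n^K$ and large $n$, balancing the terms gives
$$R^*\asymp\Big(\frac{\log p}{N}\Big)^{\frac{2-\delta}{4}}+\min\left\{\Big(\frac kN\Big)^{\frac{2-\delta}{2+\delta}}+\Big(\frac{k}{NL}\Big)^{\frac{2-\delta}{4}},\ N^{-\frac{2-\delta}{6-\delta}}+(NL)^{-\frac{2-\delta}{8-2\delta}}\right\}.\tag{4}$$
In particular, $R^*\le CN^{-1/6}$. Constants depend only on $K$ and $\delta$ unless stated otherwise, and all results are for $n$ larger than such a constant.

**Theorem 1.** There are $c,\alpha,L_0>0$ such that, if $N\le p\le n^K$ and $L\ge L_0$, every daily rule $T$ satisfies
$$\sup_{P\in\mathcal P(k)}P\big(\|\bar S_T-\bar S_x\|>cR^*\big)\ge\alpha.$$

**Theorem 2.** Let $\Lambda=\log(npL)$. There are $C_0,C_1,C$ such that, if $C_1\sqrt{\Lambda/N}\le\lambda\le1$ and $V_\lambda\Lambda^6\le1$, rule (3) satisfies
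$$\sup_{P\in\mathcal P(k)}P\big(\|\bar S_T-\bar S_x\|>CR(\lambda)\big)\le1/n.$$
If $N\le p\le n^K$ and $L_0\le L\le n^K$, a permitted $\lambda$ has $R(\lambda)\le CR^*$. In that range, (4) is therefore the exact minimax rate over daily rules.

*Remark 2.* Theorem 1 has no upper limit on $L$, and it bounds errors in probability without any moment assumption on $T$. For bounded $k$, the rate is $(\log p/N)^{(2-\delta)/4}$. The one-day matrix rate $(\log p/N)^{(1-\delta)/2}$ agrees with this when $\delta=0$ and is slower by a power of $n$ when $\delta>0$. The exponent $(2-\delta)/4$ is the one familiar from sparse principal component analysis.

A rule could conceivably estimate the loading more accurately than it estimates $\bar S_x$. The next theorem addresses that possibility.

**Theorem 3.** Fix $K'\ge1$, and suppose that $N^{1+1/K}\le p\le n^K$ and $L\ge N$. There is $c>0$ with the following property, where $c$ and the lower limit on $n$ may also depend on $K'$. For every daily rule, there is a one-factor model in $\mathcal P(6)$ with $\|\bar S_x\|\ge2/9$ under which the following statements hold together with probability at most $1/2$:

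(i) $\max_\ell\|T_\ell\|\le K'$;

(ii) the two largest eigenvalues of $\bar S_T$ differ by at least $1/K'$;

(iii) the leading eigenvector $\hat a$ of $\bar S_T$ satisfies $\sin\angle(\hat a,A)\le c(\log p/N)^{(2-\delta)/4}$.

*Remark 3.* This rate is attained when $k$ is bounded, $L\le n^K$, and $K'\ge K+1$. Take $\lambda=C_1\sqrt{\Lambda/N}$ in (3). By Lemma A.4 and (A.5), with high probability each entry of $T_\ell-\Sigma_x(\ell)$ is at most $5\min(\lambda,|\Sigma_x(\ell)[i,j]|)+1/(pN)$ in absolute value. Summing over a row gives (i). For one-factor models with $\|\bar S_x\|\ge2/9$, Theorem 2 and the Weyl and Davis–Kahan inequalities give (ii), and (iii) with a larger constant.

## 4. EXAMPLES

### 4.1 Three Regimes Under Exact Sparsity

Take $\delta=0$, noisy prices, and $\sqrt n\le p,L\le n^K$. Then (4) reduces to (1), with the following orders.

| Nonzero entries per row of $\Sigma_0$ | A rate-optimal $\lambda$ | Best error |
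|---|---|---|
| $k\le n^{1/4}\sqrt{\log p}$ | $n^{-1/4}\sqrt{\log p}$ | $n^{-1/4}\sqrt{\log p}$ |
| $n^{1/4}\sqrt{\log p}\le k\le n^{1/3}$ | $n^{-1/4}\sqrt{\log p}$ | $kn^{-1/2}$ |
| $k\ge n^{1/3}$ | $n^{-1/6}$ | $n^{-1/6}$ |

In the last regime the threshold is far above the noise level. A row of a bounded matrix has $O(\lambda^{-2})$ entries above $\lambda$, and each retained entry contributes variance of order $1/N$. Balancing $1/(N\lambda^2)$ against the bias $\lambda$ gives $N^{-1/3}$. The discarded part of $\Sigma_0$ can have norm of order one, but centering removes it. Theorem 1 shows that no daily rule, entrywise or otherwise, improves on this balance.

### 4.2 Centering Before Thresholding

The second term of (4) is a cost of processing days separately. To see this, threshold differences, as Cai and Zhang (2016) do for two correlation matrices. Let
$$\check S=\frac1L\sum_\ell\Big[\psi_\lambda\Big\{\tilde\Sigma(\ell)-\frac1L\sum_{\ell'}\tilde\Sigma(\ell')\Big\}\Big]^2,$$
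with $\psi_\lambda$ applied entrywise. This is not a two-stage estimator in the sense of Section 2.2.

**Proposition 1.** If $\Lambda^6\le N$ and $\lambda=C_1\sqrt{\Lambda/N}$, then under every model in $\mathcal P(\infty)$, with probability at least $1-1/n$,
$$\|\check S-\bar S_x\|\le C(\Lambda/N)^{(2-\delta)/4}.$$

In the last row of the table, this estimator beats every daily rule by a factor of order $n^{1/12}/\sqrt{\log n}$.

## 5. CONCLUSIONS

Under (B1)–(B4), and in the range of Theorem 2, formula (4) describes what the eigenanalysis of TWYZ can achieve when its first stage is chosen freely. It remains consistent without sparsity of the static matrix, but its error has a floor that additional days cannot lower.

We have not determined the sharp dependence on a growing sparsity radius of the loadings, or treated the subsequent autoregression. Our tuning uses $k$, $\delta$, and $K$, and adaptation to them remains open.

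## APPENDIX: PROOFS OF THEOREMS

Below, $C$ is a constant that may change between occurrences. Lemmas A.1–A.3 support the lower bounds, and Lemmas A.4–A.6 support the upper bounds.

For the lower bounds, observe all assets at multiples of $1/n$, set $\mu_t=0$, and take $\sigma_t=\sqrt2\,|\sin\pi t|\,\Sigma_x(\ell)^{1/2}$ on day $\ell$, with nonrandom $\Sigma_x(\ell)$. Noise, if present, is standard normal. A daily rule is then a function of $\{Y(\ell-1+j/n)-X(\ell-1)\}_{1\le j\le n}$. These data are independent across days. Denote their law by $Q_\Sigma$ when $\Sigma_x(\ell)=\Sigma$.

**Lemma A.1.** If $\Sigma\succeq I$ and $D$ is symmetric with $\|D\|\le1/2$, then
$$1+\chi^2(Q_{\Sigma+D},Q_\Sigma)\le\exp(CN\|D\|_F^2).$$
The Fisher information at $\Sigma$ in any symmetric direction $D$ is at most $CN\|D\|_F^2$.

*Proof.* Without noise, the data are equivalent to $n\le CN$ independent $\mathcal N(0,\Sigma)$ vectors. With noise, their covariance is $\Omega\otimes\Sigma+I$, where $\Omega\preceq2(\min(i,j)/n)_{ij}$. The ordered eigenvalues of $\Omega$ therefore satisfy
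$$\nu_j\le\Big\{2n\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\le Cn/j^2.$$
After rotation the data are independent $\mathcal N(0,\nu_j\Sigma+I)$ vectors, and $\sum_j\min(1,\nu_j^2)\le C\sqrt n$.

In either case, the covariance perturbation $D'$ of the whitened data has $\|D'\|\le\|D\|$ and $\|D'\|_F^2\le CN\|D\|_F^2$. The Fisher information is $\|D'\|_F^2/2$, and $1+\chi^2=\det(I-D'^2)^{-1/2}\le\exp\|D'\|_F^2$. ∎

We next describe the models. Suppose that $p\ge N$, $\lambda\ge N^{-1/2}$, and $\lambda^{2-\delta}\le1/4$. Let $s=\lfloor\lambda^{-\delta}\rfloor$, and let $d$ be the largest multiple of $s$ not exceeding $NV_\lambda/4$. Then
$$\lambda^{2-\delta}/2\le s\lambda^2\le\lambda^{2-\delta},\qquad s\le d\le p/4,\qquad d\ge NV_\lambda/8.$$
Call $(x,\theta)\in\mathbb R^p\times\mathbb R^p$ *admissible* if

- $x_1=\theta_1=0$ and $|x_j|+|\theta_j|\le\lambda$ for all $j$;
- $\theta$ has at most $s$ nonzero entries, and the union of the two supports has size at most $d$.

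Then $|\theta|\le1/2$ and $|x\pm\theta|\le1/2$. Put
$$\Gamma(y)=3I+e_1y^T+ye_1^T,\qquad u=e_1+\theta.$$
A *high day* has matrix $\Gamma(x+\theta)$, and a *low day* has matrix
$$\Gamma(x+\theta)-uu^T=\Gamma(x)-e_1e_1^T-\theta\theta^T.\tag{A.1}$$
Both lie between $I$ and $4I$. The low matrix is unchanged when $\theta$ changes sign.

Every sequence of high and low days belongs to $\mathcal P(k)$. Indeed, take $A=u/|u|$, $\Sigma_0=\Gamma(x+\theta)-\frac32uu^T\succ0$, and $\Sigma_f(\ell)\in\{\frac32|u|^2,\frac12|u|^2\}$. Then $\sum_i|A_i|^\delta\le2$. The sum in (B2) is at most $3/2+d\lambda^\delta\le k$ for the first row and at most $4+\frac32s\lambda^\delta\le6$ for the others.

We use the two *constant models*, with all days high or all days low. We also use the *mixed model*, with $M=\lfloor L/2\rfloor$ high days followed by $L-M$ low days. In the mixed model, $\bar S_x=w(1-w)|u|^2uu^T$ with $w=M/L\in[1/3,1/2]$.

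Let $\Theta$ be the set of $\theta\in\{0,\pm\lambda\}^p$ with $\theta_1=0$ and at most $s$ nonzero entries.

**Lemma A.2.** Let $(P_\theta)_{\theta\in\Theta}$ satisfy $1+\chi^2(P_\theta,P_{\theta'})\le e^{CN\lambda^2}$ whenever $\theta'$ is obtained by setting one entry of $\theta$ to zero. Suppose that a random vector $h$ has $E_\theta|h|^2\le v$ on $\Theta$. Suppose also that $\theta^TE_\theta h\ge\eta|\theta|^2$, with $\eta>0$, whenever $\theta$ has exactly $s$ nonzero entries. Then
$$\eta^2p/N\le Cv\,e^{CN\lambda^2}.$$

*Proof.* Draw $\theta$ uniformly among the vectors with $s$ nonzero entries, and draw $j$ uniformly from its support. Write $\theta=\theta'+\varsigma\lambda e_j$. Given $\theta'$, the index $j$ is uniform on $p-s$ coordinates and $\varsigma$ is an independent sign. By Cauchy–Schwarz,
$$\eta\lambda\le E\{\varsigma(E_\theta h_j-E_{\theta'}h_j)\}\le\{(e^{CN\lambda^2}-1)\,v/(p-s)\}^{1/2}.$$
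Now use $e^z-1\le ze^z$. ∎

The next lemma supplies a substitute for the mean of an arbitrary rule. It uses a smooth location functional in the spirit of Huber (1964). For $\rho>0$, put $\phi(z)=z(1+|z|^2/\rho^2)^{-1/2}$. This map is 1-Lipschitz, and $|\phi(z)|\le\min(|z|,\rho)$.

**Lemma A.3.** Let $t_1,\dots,t_M,t_1',\dots,t_M'$ be independent copies of a random vector $t$, with
$$P\Big(\sum_\ell|t_\ell-t_\ell'|^2>\rho^2\Big)\le0.01.$$
If $M$ exceeds an absolute constant, there is a unique $g$ with $E\phi(t-g)=0$, and

(a) $E\min(|t-g|^2,\rho^2)\le C\rho^2/M$;

(b) $\|I-E\nabla\phi(t-y)\|\le C(1/M+|y-g|^2/\rho^2)$ for every $y$;

(c) $P(|\bar t-g|\le C\rho/M)\ge3/4$.

*Proof.* Independence gives $P(|t_1-t_1'|>\rho)\le0.02/M$. The sum $\sum_\ell\min(|t_\ell-t_\ell'|^2/\rho^2,1)$ has variance at most its mean, and it is at most one with probability at least $0.99$. Chebyshev's inequality bounds its mean by $8$. Conditioning on $t_1'$ and using Markov's inequality, we find a point $y_0$ with
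$$P(|t-y_0|>\rho)\le0.06/M,\qquad E\min(|t-y_0|^2,\rho^2)\le24\rho^2/M.$$

Since $\|I-\nabla\phi(z)\|\le\min(3|z|^2/(2\rho^2),1)$, statement (b) holds with $y_0$ in place of $g$. The function
$$y\mapsto\rho\,E\big\{(\rho^2+|t-y|^2)^{1/2}-(\rho^2+|t|^2)^{1/2}\big\}$$
is finite and strictly convex, with gradient $-E\phi(t-y)$. Its gradient at $y_0$ has norm at most $C\rho/\sqrt M$. Its Hessian is at least $I/2$ on a ball around $y_0$ whose radius is a fixed multiple of $\rho$. It therefore has a unique minimizer $g$, with $|g-y_0|\le C\rho/\sqrt M$. This proves (a) and (b).

Put $z_\ell=t_\ell-g$. The average of the centered vectors $\phi(z_\ell)$ has second moment at most $C\rho^2/M^2$. With probability at least $0.94$, all $|z_\ell|\le2\rho$. On that range $|z-\phi(z)|\le|z|^2/\rho$, and (a) gives $E\{|z_1|^2 1(|z_1|\le2\rho)\}/\rho\le C\rho/M$. Markov's inequality proves (c). ∎

We turn to the upper bounds. Let $\mathcal G_b$ contain the price filtration and the noise up to the end of cell $b$. Suppose that $\eta_b$ is $\mathcal G_{b+1}$-measurable and, given $\mathcal G_{b-3}$, is centered with subexponential norm at most $C/N$. The martingale Bernstein inequality, applied to the four residue classes of $b$, shows that a sum of $m$ such terms obeys
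$$P\Big\{\Big|\sum_b\eta_b\Big|>C(\sqrt{mz}+z)/N\Big\}\le8e^{-z}.\tag{A.2}$$
This applies across days by numbering cells consecutively.

We also use the matrix Freedman inequality (Tropp 2011). Suppose that symmetric $p\times p$ martingale differences have norm at most $a$, and the sum of their conditional second moments has norm at most $v$. Then their sum has norm at most $C(\sqrt{vz}+az)$ outside probability $2pe^{-z}$.

**Lemma A.4.** Let $m\ge1$ be an integer with $m\Lambda^6\le17K^2N$. Under (B3)–(B4), we can write $\xi_b=\zeta_b+\kappa_b$ with $\zeta_b$ symmetric and $\mathcal G_{b+1}$-measurable. For $\mathcal G_{b-3}$-measurable vectors $f,f'$, the variable $f^T\zeta_bf'$ is conditionally centered with subexponential norm at most $C|f||f'|/N$.

With probability at least $1-1/(2n)$, on every day and for all $i,j$ and all index sets $S$ of size at most $m$,
$$\max_b|\zeta_b[i,j]|\le\frac{C\Lambda}N,\qquad\sum_b\zeta_b[i,j]^2\le\frac CN,\qquad|(\tilde\Sigma-\Sigma_x)[i,j]|\le C\sqrt{\frac\Lambda N},\tag{A.3}$$
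$$\Big|\Big(\sum_b\kappa_b-\Sigma_x\Big)[i,S]\Big|^2+\sum_b|\kappa_b[i,S]|^2\le\frac CN.\tag{A.4}$$

*Proof.* The cell average of the true prices is $X(0)+\int J_b\,dX$. Here $J_b(t)$ is diagonal, and its $i$th entry is the fraction of asset $i$'s observations in cell $b$ that occur at or after $t$. Remove the drift from the two factors in $\xi_b$, and call the results
$$U_b=\int(J_b-J_{b-1})\sigma\,dW+\bar\varepsilon_b-\bar\varepsilon_{b-1},\qquad U_b'=\int(J_{b+1}-J_{b-2})\sigma\,dW+\bar\varepsilon_{b+1}-\bar\varepsilon_{b-2}.$$
Given $\mathcal G_{b-3}$, both are sub-Gaussian vectors with variance proxy $C/N$. For the noise terms, this uses the fact that in the noise case a cell contains at least $N/(2K)$ observations of each asset.

On the support of $J_b-J_{b-1}$ we have $J_{b+1}-J_{b-2}=I$, and the four noise averages are independent. Thus
$$\zeta_b=\operatorname{sym}(U_bU_b'^T)-\gamma_b,\qquad\gamma_b=\operatorname{sym}\int(J_b-J_{b-1})\sigma\sigma^Tdt,$$
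has the stated conditional properties. Moreover, $\|\gamma_b\|\le C/N$, and telescoping gives $\|\sum_b\gamma_b-\Sigma_x\|\le C/N$.

The first bound in (A.3) follows from a union bound. For the second, truncate the squares at $(C\Lambda/N)^2$. Their conditional means are at most $C/N^2$, and Azuma's inequality on each residue class bounds the centered sum by $C\Lambda^{5/2}N^{-3/2}\le C/N$.

Next apply (A.2) to the centered squares of $f^TU_b$ and $f^TU_b'$. Take $z=Cm\Lambda$, and let $f$ range over $1/2$-nets of the unit spheres supported on $m$ coordinates. This gives
$$\sum_b\{(f^TU_b)^2+(f^TU_b')^2\}\le C$$
for all unit vectors $f$ with at most $m$ nonzero entries.

We have $\kappa_b=\gamma_b+\beta_b$, where
$$\beta_b=\operatorname{sym}(q_bU_b'^T+U_bq_b'^T+q_bq_b'^T)$$
and the drift integrals $q_b,q_b'$ have norm at most $C/N$. The preceding bound and Cauchy–Schwarz yield
$$\Big|\sum_b\beta_b[i,S]\Big|\le CN^{-1/2},\qquad\sum_b|\beta_b[i,S]|^2\le Cm/N^2.$$
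This proves (A.4). The last bound in (A.3) follows from (A.2) and (A.4). Large enough constants give the claimed simultaneous probability. ∎

For the next two lemmas, assume the conditions of Theorem 2 and write $V=V_\lambda$. Let
$$\mathcal A=\{(i,j):|\Sigma_0[i,j]|>\lambda/4\}.$$
By (B1)–(B2), each row of $\mathcal A$ has at most $m=\lceil16K^2NV\rceil$ elements. Since $NV\ge1$, Lemma A.4 applies with this $m$.

We choose $C_0$ large and then $C_1$ large. For $|v|\le\tau$, Gaussian convolution gives
$$0\le\Psi_y\le1,\qquad\Psi_v=-\tfrac12\Psi_{yy},\qquad|\partial_y^j\Psi|\le CN^{(j-1)/2}\quad(2\le j\le4),$$
and
$$|\Psi(y,v)-y|\le\lambda,\qquad|\Psi(y,v)|\le Ce^{-\lambda^2/(24\tau)}\le\frac1{pN}\quad\text{if }|y|\le\lambda/2.\tag{A.5}$$

Let $F_\ell=A\Sigma_f(\ell)A^T$, and let $a_i$ be the norm of row $i$ of $A$. Then $|F_\ell[i,j]|\le Ka_ia_j$ and $\sum_ia_i\le\sum_ia_i^\delta\le K^2$. Consequently
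$$\sum_{i,j}\min(2\lambda,2Ka_ia_j)^2\le C\lambda^{2-\delta}.\tag{A.6}$$

**Lemma A.5.** On the event of Lemma A.4, rule (3) has the decomposition
$$T_\ell=F_\ell+T^\circ+E_\ell+G_\ell+H_\ell,$$
where $T^\circ$ does not depend on $\ell$, and

- $\|E_\ell\|\le C\lambda^{1-\delta/2}$;
- $H_\ell$ is symmetric, supported on $\mathcal A$, and has rows of Euclidean norm at most $CN^{-1/2}$;
- $G_\ell=\sum_b\Pi_b\circ\zeta_b$, where $\Pi_b$ is symmetric, $\mathcal G_{b-3}$-measurable, supported on $\mathcal A$, and has entries in $[0,1]$.

*Proof.* Fix a day and put $\Xi=\tilde\Sigma-\Sigma_x$. The function $\Psi(y,v)-y$ is 1-Lipschitz in $y$ and bounded by $\lambda$. Hence, entrywise,
$$|T-F-\Psi(\Sigma_0+\Xi,\tilde V)|\le\min(2\lambda,|F|).$$
Put this difference in $E$. All entries of $\Xi$ are at most $\lambda/4$ in absolute value, so by (A.5) the part of $\Psi(\Sigma_0+\Xi,\tilde V)$ outside $\mathcal A$ has Frobenius norm at most $1/N$. Put that part in $E$ too. The bound on $E$ follows from (A.6).

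Now fix $(i,j)\in\mathcal A$ and suppress these indices. Define
$$z_b=\Sigma_0+\sum_{b'\le b}\zeta_{b'},\qquad v_b=\sum_{b',b''\le b,\ |b'-b''|\le3}\zeta_{b'}\zeta_{b''}.$$
By (A.3) and the choice of $C_0$, we have $|v_b|\le7\sum_{b'}\zeta_{b'}^2\le\tau$. Also,
$$v_b-v_{b-1}=(z_b-z_{b-4})^2-(z_{b-1}-z_{b-4})^2.$$
Expand $\Psi(z_b,v_b)$ and $\Psi(z_{b-1},v_{b-1})$ around $(z_{b-4},v_{b-4})$, to second order in $z$ and first order in $v$. The last identity and the heat equation cancel the terms in $\Psi_{yy}$ and $\Psi_v$. The increments in $z$ and $v$ are $O(\Lambda/N)$ and $O(\Lambda^2/N^2)$, so
$$\Psi(z_b,v_b)-\Psi(z_{b-1},v_{b-1})=\Psi_y(z_{b-4},v_{b-4})\zeta_b+O(\Lambda^3/N^2).$$
On $\mathcal A$, set $\Pi_b=\Psi_y(z_{b-4},v_{b-4})$ and $T^\circ=\Psi(\Sigma_0,0)$. Set both to zero elsewhere.

Three errors remain, and together they form $H$.

1. The summed Taylor remainders have row norm at most $C\sqrt m\,\Lambda^3/N\le CN^{-1/2}$.
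2. Replacing $z_N$ by $\Sigma_0+\Xi$ costs at most $CN^{-1/2}$ in row norm, by (A.4).
3. Entrywise, $|\tilde V-v_N|\le CN^{-1/2}(\sum_b\kappa_b^2)^{1/2}$, and $\Psi$ is $C\sqrt N$-Lipschitz in $v$. By (A.4), replacing $v_N$ by $\tilde V$ also costs at most $CN^{-1/2}$ in row norm. ∎

**Lemma A.6.** With probability at least $1-1/(2n)$,
$$\Big\|\frac1L\sum_\ell G_\ell^2\Big\|\le C\big(V+\sqrt{V/L}\big),\qquad\max_i\max_{w\in[-1,1]^L}\Big|\frac1L\sum_\ell w_\ell G_\ell e_i\Big|\le C\big(\lambda+\sqrt{V/L}\big).$$

*Proof.* The formula for $\Pi_b$, with $v$ clipped, defines it on the whole probability space. Let $B_b=\Pi_b\circ\zeta_b$. For a unit vector $f$,
$$E(|B_bf|^2\mid\mathcal G_{b-3})\le\frac C{N^2}\sum_i|(\Pi_be_i)\circ f|^2\le\frac{Cm}{N^2}.$$
Splitting into residue classes shows that the conditional mean of $G_\ell^2$, given the preceding days, has norm at most $CV$.

Replace $B_b$ by zero when an entry of $\zeta_b$ exceeds $C\Lambda/N$ in absolute value, and recenter. For large $C$, the conditional probability of replacement is at most $(npL)^{-10}$. By Cauchy–Schwarz, each recentering term has norm at most $N^{-2}$. The new differences have norm at most $CV\Lambda$. Freedman's inequality on each residue class gives
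$$\max_\ell\|G_\ell\|\le C(\sqrt{V\Lambda}+V\Lambda^2)\le C\sqrt{V\Lambda}.$$
Apply that inequality again, across days, to the conditionally centered matrices $G_\ell^2\,1(\|G_\ell\|^2\le CV\Lambda)$. We obtain
$$\Big\|\frac1L\sum_\ell G_\ell^2\Big\|\le C\Big(V+\frac{V\Lambda}{\sqrt L}+\frac{V\Lambda^2}L\Big)\le C\big(V+\sqrt{V/L}\big).$$

For the second claim, convexity allows us to take $w\in\{\pm1\}^L$. Let $f$ range over a $1/2$-net of the unit sphere supported on row $i$ of $\mathcal A$. There are at most $p\,2^L5^m$ choices of $(i,w,f)$. Apply (A.2) to the at most $NL$ terms $w_\ell(f\circ\Pi_be_i)^T\zeta_be_i$, with $z=C(L+m+\Lambda)$. After division by $L$, the bound is $C\{(L+m+\Lambda)/(NL)\}^{1/2}$, as required. ∎

### Proof of Theorem 1

Put $\epsilon=cR^*$ with $c\le1$, and suppose that $P(\|\bar S_T-\bar S_x\|>\epsilon)\le\alpha$ throughout $\mathcal P(k)$. Define $\lambda$ by
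$$\lambda^{1-\delta/2}=B\epsilon.$$
We choose $\alpha$ small, then $B$ large, then $c$ small, and finally $L_0$ and $n$ large. The generic constants $C$ below do not depend on $\alpha$, $B$, or $c$. By (4), $\lambda\ge N^{-1/2}$ for large $n$, and $B^2\epsilon\to0$. The models constructed after Lemma A.1 are therefore available.

*Step 1: the rule must reproduce sparse increments.* In a constant model, $\bar S_x=0$. Thus, outside probability $\alpha$, the centered sum of squares of the $T_\ell$ over any set of days has norm at most $L\epsilon$. On the same event, averages over any two sets of at least $M$ days differ by at most $C\sqrt\epsilon$.

In the mixed model, let $\Delta$ be the high-day average of $T$ minus its low-day average. Then $\bar S_T$ equals $w(1-w)\Delta^2$ plus $1/L$ times the two within-group sums of squares. Each group has the law of a subsample from a constant model. Hence, outside probability $3\alpha$,
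$$\|\Delta^2-|u|^2uu^T\|\le C\epsilon.$$
Spectral perturbation gives $\Delta=\nu\hat u\hat u^T+\Delta'$, where
$$\big||\nu|-|u|^2\big|+\big|\hat u-u/|u|\big|\le C\epsilon,\qquad\Delta'\hat u=0,\qquad\|\Delta'\|\le C\sqrt\epsilon.$$
Since $|\theta|\le B\epsilon$, we have $|\Delta'e_1|\le C\sqrt\epsilon\,(B+1)\epsilon\le C\epsilon$. Therefore
$$|\Delta e_1-\operatorname{sign}(\Delta[1,1])\,u|\le C\epsilon.$$

We claim that the sign is common to all the models. Two independent copies of $\Delta$ differ by at most $C\sqrt\epsilon$ outside probability $C\alpha$. This follows from the constant models, comparing the two low-day averages through their first $M$ days if $L$ is odd. Thus $q=P(\Delta[1,1]>0)$ satisfies $q(1-q)\le C\alpha$.

The Gaussian laws are continuous in total variation, so $q$ is continuous in $(x,\theta)$. The admissible set is star-shaped about zero and hence connected. For small $\alpha$, it follows that either $q\le C\alpha$ throughout or $q\ge1-C\alpha$ throughout. Replacing $T$ by $-T$, which preserves $\bar S_T$, we may assume the latter.

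Write $t=Te_1$, and let $\bar t_y$ be the mean of $M$ copies of $t$ under $Q_{\Gamma(y)}$. By (A.1), one low-day sample serves for both $\theta$ and $-\theta$. Subtracting gives, for independent high-day samples,
$$P\big(|\bar t_{x+\theta}-\bar t_{x-\theta}-2\theta|>C\epsilon\big)\le C\alpha.\tag{A.7}$$

*Step 2: the rule must have small dispersion.* Let $(y,0)$ be admissible, and take two independent samples $(t_\ell)$ and $(t_\ell')$ of size $M$ under $Q_{\Gamma(y)}$. Put $z_\ell=t_\ell-t_\ell'$. The constant model gives $\sum_\ell|z_\ell|^2\le2L\epsilon$ outside probability $\alpha$.

Also, (A.7) with $\theta=0$ gives $|\sum_\ell z_\ell|\le CL\epsilon$ outside probability $C\alpha$. The $z_\ell$ are symmetric, so we may attach independent random signs to them. Conditionally on the $z_\ell$, the Paley–Zygmund inequality gives
$$P\Big(\Big|\sum_\ell\pm z_\ell\Big|^2\ge\tfrac12\sum_\ell|z_\ell|^2\Big)\ge\frac1{12}.$$
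Hence $\sum_\ell|z_\ell|^2\le CL^2\epsilon^2$ outside probability $C\alpha$.

Lemma A.3 now applies with $\rho^2=C\min(L\epsilon,L^2\epsilon^2)\ge L\epsilon^2$. Let $g(y)$ be the resulting center. Part (a) gives
$$E_y|\phi(t-g(y))|^2\le v:=C\min(\epsilon,L\epsilon^2).\tag{A.8}$$
Since $\rho/M\le C\epsilon$, part (c) and (A.7) give, for all admissible pairs,
$$|g(x+\theta)-g(x-\theta)-2\theta|\le C\epsilon.\tag{A.9}$$

*Step 3: a dense static row forces large dispersion.* Let $y$ be uniform on the cube $[-\lambda,\lambda]^d$ in coordinates $2,\dots,d+1$. Partition these coordinates into groups of size $s$. For a group $S$, let $\theta=y_S$ be the restriction of $y$ to $S$, and put $x=y-y_S$. By symmetry and (A.9),
$$E\,y_S^Tg(y)=\tfrac12E\,\theta^T\{g(x+\theta)-g(x-\theta)\}\ge\frac{s\lambda^2}3-C\epsilon\sqrt s\,\lambda\ge\frac{s\lambda^2}4,$$
because $\sqrt s\,\lambda\ge B\epsilon/\sqrt2$ and $B$ is large.

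The map $(y,g)\mapsto E_y\phi(t-g)$ is continuously differentiable, since $\phi$ and its derivative are bounded and continuous and the Gaussian densities are smooth. By Lemma A.3(b), $\mathcal H=E_y\nabla\phi(t-g(y))\succeq I/2$. The implicit function theorem gives
$$\partial_jg=\mathcal H^{-1}E_y\{\phi(t-g(y))\,\dot l_j\},$$
where $\dot l_j$ is the score for $y_j$. Cauchy–Schwarz, Lemma A.1, and (A.8) imply
$$\sum_j(\partial_jg_j)^2\le CN\,E_y|\mathcal H^{-1}\phi(t-g(y))|^2\le CNv.$$
Summing over the groups and integrating by parts on the cube,
$$\frac{d\lambda^2}4\le E\,y^Tg(y)=\sum_jE\Big\{\frac{\lambda^2-y_j^2}2\,\partial_jg_j(y)\Big\}\le C\lambda^2\sqrt{dNv}.$$
Thus $V_\lambda\le8d/N\le Cv$, and so
$$V_\lambda+\sqrt{V_\lambda/L}\le C\epsilon.\tag{A.10}$$

*Step 4: an unknown support forces $\lambda$ to be large.* For $\theta\in\Theta$, apply (A.9) to the pair $(\theta/2,\theta/2)$. This gives $|g(\theta)-g(0)-\theta|\le C\epsilon$. Let $h=\phi(t-g(0))$. By (A.8),
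$$E_\theta|h|^2\le C(v+B^2\epsilon^2)\le C\epsilon.$$
Integrating the derivative of $\phi$ along the segment from $g(\theta)$ to $g(0)$, and using Lemma A.3(b), we get
$$E_\theta h=\bar{\mathcal H}\{g(\theta)-g(0)\},\qquad\|\bar{\mathcal H}-I\|\le CB^2/L.$$
For large $B$ and $L_0$, it follows that $\theta^TE_\theta h\ge|\theta|^2/2$ whenever $\theta$ has $s$ nonzero entries.

Lemmas A.1 and A.2 yield $p/N\le C\epsilon\,e^{CN\lambda^2}$. Since $\epsilon\le CN^{-1/6}$ and $p\ge N$, we have $e^{CN\lambda^2}\ge p^{1/6}/C$. Hence $\sqrt{\log p/N}\le C\lambda$ for large $n$.

Put $\lambda'=\max(\lambda,\sqrt{\log p/N})\le C\lambda$. As $V_\lambda$ is nonincreasing, (A.10) gives
$$R^*\le R(\lambda')\le CB\epsilon=CBcR^*.$$
This is a contradiction for small $c$. ∎

### Proof of Theorem 2

Work on the events of Lemmas A.4 and A.6, and put $D_\ell=E_\ell+G_\ell+H_\ell$. Centering removes both $T^\circ$ and $\Sigma_0$, so
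$$\bar S_T-\bar S_x=\frac2L\operatorname{sym}\sum_\ell D_\ell(F_\ell-\bar F)+\frac1L\sum_\ell(D_\ell-\bar D)^2.$$
The last term lies between $0$ and $3L^{-1}\sum_\ell(E_\ell^2+G_\ell^2+H_\ell^2)$. Bounding the spectral norm by the largest absolute row sum gives $\|H_\ell\|\le C\sqrt{m/N}\le C\sqrt V$. By Lemmas A.5 and A.6, that term has norm at most $CR(\lambda)$.

In the first term, the $E_\ell$ contribute at most $C\lambda^{1-\delta/2}$. For the rest, expand $F_\ell-\bar F$ in the matrices $e_ie_j^T$. Its coefficients are bounded by $2Ka_ia_j$, whose sum is bounded. The contribution is therefore at most
$$C\max_i\max_{w\in[-1,1]^L}\Big|\frac1L\sum_\ell w_\ell(G_\ell+H_\ell)e_i\Big|\le C\big(\lambda+\sqrt{V/L}\big).$$
This proves the probability bound.

For the last assertion, let $\lambda^*$ attain $R^*$, and take $\lambda=\max(\lambda^*,C_1\sqrt{\Lambda/N})$. In the stated range, $\Lambda\asymp\log p\asymp\log n$. Thus $R(\lambda)\le CR^*$, and $V_\lambda\Lambda^6\le R^*\Lambda^6\le1$ for large $n$. ∎

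### Proof of Theorem 3

Replace $T$ by $T\,1(\|T\|\le K')$, which changes nothing on event (i). Take $k=6$ and $\lambda^2=c_1\log p/N$, with $c_1$ small. For $\theta\in\Theta$, use the mixed model associated with $(0,\theta)$. It has $\|\bar S_x\|\ge2/9$. Suppose that (ii) and (iii) hold with probability above $1/2$ for every $\theta$ with $s$ nonzero entries.

On that event, put $U=\|\bar S_T\|I-\bar S_T$. Then $U\hat a=0$, $\|U\|\le K'^2$, and $U\succeq(I-\hat a\hat a^T)/K'$. Since $\theta^Te_1=0$,
$$\theta^T\bar S_Te_1=\theta^TU\theta-\theta^TUu\ge\frac{|\theta|^2-(\hat a^T\theta)^2}{K'}-2K'^2|\theta|\sin\angle(\hat a,u).$$
Here $|\hat a^T\theta|=o(|\theta|)$ and $|\theta|\ge\lambda^{1-\delta/2}/\sqrt2$. If $c$ is small relative to $c_1$, the right side is at least $|\theta|^2/(2K')$.

Changing one day changes $\theta^T\bar S_Te_1$ by at most $C|\theta|/L$. By the Efron–Stein inequality, its standard deviation is at most $C|\theta|/\sqrt L$. This is $o(|\theta|^2)$, because $L\ge N$ and $|\theta|\ge\lambda$. Hence
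$$E_\theta\,\theta^T\bar S_Te_1\ge|\theta|^2/(4K').$$

Draw two days $\ell,\ell'$ independently and uniformly, and put $h=\frac12(T_\ell-T_{\ell'})^2e_1$. Then $E_\theta h=E_\theta\bar S_Te_1$ and $|h|\le2K'^2$. Let $P_\theta$ be the joint law of the two indices and the data from those days.

Setting one entry of $\theta$ to zero changes the high and low matrices by at most $C\lambda$ in Frobenius norm. Lemmas A.1 and A.2 therefore give $p/N\le Cp^{Cc_1}$. But $p/N\ge p^{1/(K+1)}$, which is a contradiction for small $c_1$ and large $n$. ∎

### Proof of Proposition 1

Apply Lemma A.4 with $m=1$. Every entry of the centered matrix $\tilde\Sigma(\ell)-L^{-1}\sum_{\ell'}\tilde\Sigma(\ell')$ is then within $\lambda$ of the corresponding entry of $F_\ell-\bar F$. After soft thresholding, the error in that entry is at most $\min(2\lambda,|(F_\ell-\bar F)[i,j]|)$. By (A.6), the matrix error is at most $C\lambda^{1-\delta/2}$ on every day. Since $\|F_\ell-\bar F\|\le2K$, squaring and averaging completes the proof. ∎

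## REFERENCES

Bolthausen, E. (1982), "Exact Convergence Rates in Some Martingale Central Limit Theorems," *The Annals of Probability*, 10, 672–688.

Cai, T. T., and Liu, W. (2011), "Adaptive Thresholding for Sparse Covariance Matrix Estimation," *Journal of the American Statistical Association*, 106, 672–684.

Cai, T. T., and Zhang, A. (2016), "Inference for High-Dimensional Differential Correlation Matrices," *Journal of Multivariate Analysis*, 143, 107–126.

Derumigny, A., and Schmidt-Hieber, J. (2023), "On Lower Bounds for the Bias-Variance Trade-Off," *The Annals of Statistics*, 51, 1510–1533.

Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019), "Distributed Estimation of Principal Eigenspaces," *The Annals of Statistics*, 47, 3009–3031.

Huber, P. J. (1964), "Robust Estimation of a Location Parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009), "Microstructure Noise in the Continuous Case: The Pre-Averaging Approach," *Stochastic Processes and Their Applications*, 119, 2249–2276.

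Kim, D., Song, X., and Wang, Y. (2022), "Unified Discrete-Time Factor Stochastic Volatility and Continuous-Time Itô Models for Combining Inference Based on Low-Frequency and High-Frequency," *Journal of Multivariate Analysis*, 192; arXiv:2006.12039.

Kim, D., and Wang, Y. (2016), "Sparse PCA-Based on High-Dimensional Itô Processes With Measurement Errors," *Journal of Multivariate Analysis*, 152, 172–189.

Low, M. G. (1995), "Bias-Variance Tradeoffs in Functional Estimation Problems," *The Annals of Statistics*, 23, 824–835.

Shen, K., Yao, J., and Li, W. K. (2020), "Forecasting High-Dimensional Realized Volatility Matrices Using a Factor Model," *Quantitative Finance*, 20; arXiv:1504.03454.

Tao, M., Wang, Y., Yao, Q., and Zou, J. (2011), "Large Volatility Matrix Inference via Combining Low-Frequency and High-Frequency Approaches," *Journal of the American Statistical Association*, 106, 1025–1040.

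Tao, M., Wang, Y., and Zhou, H. H. (2013), "Optimal Sparse Volatility Matrix Estimation for High-Dimensional Itô Processes With Measurement Errors," *The Annals of Statistics*, 41, 1816–1864.

Tropp, J. A. (2011), "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability*, 16, 262–270.

Yuan, H., Lu, K., Li, L., and Li, G. (2026), "High-Dimensional Autoregressive Time Series Modeling for Realized Volatility Matrices," arXiv:2612.43554.

Zhou, B. (1996), "High-Frequency Data and Volatility in Foreign-Exchange Rates," *Journal of Business & Economic Statistics*, 14, 45–52.
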